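# Multilevel Snap-Shot Gradient Tracking: Tight Complexity on Every Random Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized stochastic optimization of smooth, strongly convex functions when the communication graph is redrawn independently in each iteration, with arbitrary correlations between links. The snap-shot method of Ye and Chang (2022) depends linearly on the condition number $\kappa$ and on the inverse spectral gap $1/\theta$. Later accelerated methods for general changing networks depend on $\sqrt\kappa/\theta$. We show that the complexity is governed instead by $H$, the largest expected time for information to travel between two agents. Our method sends $O(d+m)$ numbers per message, for $m$ agents in dimension $d$. For $\kappa\ge\log^2m$ and small $\varepsilon$, it needs
$$O\Big(\frac{\bar\sigma^2}{m\mu\varepsilon}+H\sqrt\kappa\log\frac1\varepsilon\Big)$$
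iterations. On every such network, this matches up to a universal constant a lower bound for zero-respecting algorithms with unlimited messages. We also show that the factor $1/\sqrt\theta$ of static networks is unattainable in general, even when every sampled graph has gap at least $\theta$.

## 1 Introduction

This paper concerns $m\ge2$ agents that jointly minimize
$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D^{(i)}}f_i(x,\xi),\qquad x\in\mathbb R^d.$$
Only agent $i$ can sample from $\mathcal D^{(i)}$. In one *iteration*, each agent evaluates at most one stochastic gradient and then sends one message to its current neighbors. We write $L$ for the smoothness, $\mu$ for the strong convexity, $\kappa=L/\mu$, $\bar\sigma^2$ for the gradient variance, and $\theta$ for the spectral gap.

Stochastic gradient tracking (`DSGT`) handles heterogeneous data (Pu and Nedić, 2021; Koloskova et al., 2021). Ye and Chang (2022) improved its network dependence with the snap-shot technique of Song et al. (2021). For random mixing matrices, their main theorem gives the iteration complexity
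$$O\Big(\frac{\bar\sigma^2}{m\mu\varepsilon}+\frac{\sqrt L\,\bar\sigma}{\mu\theta\sqrt\varepsilon}+\frac{\kappa}{\theta\varepsilon^{1/3}}\Big),\tag{1}$$
or $O(\frac\kappa\theta\log\frac1\varepsilon)$ without noise. Their second method replaces $\theta$ by $\sqrt\theta$, but only on static networks. For static networks, Sun and Yuan (2026) have since obtained
$$\tilde O\Big(\frac{\bar\sigma^2}{m\mu\varepsilon}\log\frac1\varepsilon+\sqrt{\frac\kappa\theta}\log\frac1\varepsilon\Big).$$
On a static graph one can also aggregate along a spanning tree, which replaces $1/\sqrt\theta$ by the diameter (Scaman et al., 2017).

Changing networks are less well understood. Rogozin et al. (2021) use $\tilde O(\sqrt\kappa/\theta)$ communication rounds with stochastic gradients, and Kovalev et al. (2021) show that this is needed for adversarial graph sequences. Better bounds require extra structure. If one random pair communicates at a time, the network factor improves to $\sqrt{R_{\max}/\theta}$, where $R_{\max}$ is the largest effective resistance of an edge (Even et al., 2021; Nabli and Oyallon, 2023). Slow variation also permits acceleration (Dvinskikh et al., 2026). This leaves a question: *what is the optimal complexity on a given random network?*

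We answer it with a multilevel snap-shot method, `MS_DSGT`. Let $H$ be the largest expected travel time between two agents, and let $\Delta$ bound the initial error. The method has complexity
$$O\Big(\frac{\bar\sigma^2}{m\mu\varepsilon}+H(\sqrt\kappa+\log m)\log\frac\Delta\varepsilon+H\sqrt\kappa\log^2m\Big),\tag{2}$$
where the last term is absent without noise (Theorem 1). We always have $H=O(\theta^{-1}\log m)$, and $H$ can be polynomially smaller than both $1/\theta$ and $\sqrt{R_{\max}/\theta}$. The theorem needs only an average smoothness bound and strong convexity of $f$. For this function class we prove, on every random network, the lower bound
$$\Omega\Big(\frac{\bar\sigma^2}{m\mu\varepsilon}+H\sqrt\kappa\log\frac\Delta\varepsilon\Big)\tag{3}$$
(Theorem 2). Finally, we extend the lower bound of Kovalev et al. from adversarial to i.i.d. graphs, losing a factor $\log^2(1/\theta)$ (Theorem 3). To our knowledge, all three results are new for networks that change.

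The improvement has costs. Messages contain $O(d+m)$ numbers, which is the order used by `DSGT` only when $m=O(d)$. Agents need identifiers and store up to $m$ packets, and one agent maintains the iterates. Unlike the methods of Ye and Chang, ours has an inner communication loop. All of its iterations are counted in (2).

## 2 Notation and Assumptions

Norms are Euclidean, and $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants. Let $x^*$ minimize $f$ and put $f^*=f(x^*)$. All agents start at a point $q_0$ with $f(q_0)-f^*\le\Delta$.

**Assumption 1.** Stochastic gradients are unbiased and use independent samples. For every $x$,
$$\frac1m\sum_{i=1}^m\mathbb E\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\bar\sigma^2.$$

**Assumption 2.** Each $f_i$ is convex and $L_i$-smooth, with $L=\frac1m\sum_iL_i$. The function $f$ is $\mu$-strongly convex.

Ye and Chang assume more: each $f_i$ is $L$-smooth and $\mu$-strongly convex. Our network assumption is theirs.

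**Assumption 3.** The matrices $W_1,W_2,\dots\in[0,1]^{m\times m}$ are i.i.d., symmetric, doubly stochastic, and independent of the samples. For some $\theta\in(0,1]$, we have $\mathbb E\|W_tv\|^2\le(1-\theta)^2\|v\|^2$ whenever $\mathbf 1^\top v=0$.

Agents $i$ and $j$ are neighbors in iteration $t$ if $(W_t)_{ij}>0$. Future graphs are unknown to the agents. To *flood* a message means that every agent holding it resends it in each iteration.

**Definition 1 (Travel time).** A temporal path is a sequence $i_0,\dots,i_t$ in which $i_{s-1}$ and $i_s$ are equal or are neighbors in iteration $s$. Let $\tau(i,j)$ be the least length of a temporal path from $i$ to $j$, and put
$$H=\max_{i,j}\mathbb E\,\tau(i,j).$$

**Lemma 1.** Under Assumption 3, $1\le H\le1+(\log m+\frac12)/\theta$.

On a static network, $H$ is the diameter, which is $O(\theta^{-1/2}\log m)$ (Chung et al., 1994).

We also use the Bregman divergence and sampling probabilities
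$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad \pi_i=\frac{L_i+L}{2mL}.$$
We write $\nabla F(x)=(\nabla f_i(x))_{i=1}^m$. For a family $g=(g_i)_{i=1}^m$, put $\|g\|_\pi^2=\sum_i\|g_i\|^2/(m^2\pi_i)$. The method is given $m$, $(L_i)$, $\mu$, $\bar\sigma$, $\Delta$ and $H$. Any upper bound on $H$ may replace $H$ throughout Section 3.

## 3 Multilevel Snap-Shot Stochastic Gradient Tracking

The method has two parts. The first adds the vectors of any $p$ agents exactly in $O(H\log 2p)$ expected iterations. The second is an accelerated scheme in which most steps involve few agents. Proofs of the lemmas are in the appendix.

### 3.1 Algorithm Description

**Exact summation.** Flooding duplicates information, so adding received messages counts some contributions many times. We work modulo a power of two, where these multiplicities cannot blow up. A header records them, and later blocks cancel the error.

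The packets are those of random linear network coding (Deb et al., 2006), and we follow their spread by the method of Haeupler (2011). Those works recover every input, whereas we recover only the sum. Mosk-Aoyama and Shah (2008) use flooding to compute approximate sums.

Divide time into blocks of $2h$ iterations, where $h=\lceil4H\rceil$. Relayed messages are erased after each block.

> **Algorithm 1: Collect.** Agent 1 holds a request for a set $S$ of $p$ agents. On receiving it, each $i\in S$ computes a vector $u_i\in\mathbb Z^d$ within $n$ iterations. The output, at agent 1, is $\sum_{i\in S}u_i$.
>
> 1. **Request.** Flood the request during the first half of a block. During the second half, flood acknowledgments as a $p$-bit mask, merged by OR. Repeat until agent 1 has received all acknowledgments. Then wait $\lceil n/(2h)\rceil$ blocks.
> 2. **Encode.** Agent $i$ writes each coordinate of $u_i$ in base $p+1$ and gives the digits the sign of that coordinate. Call the digit array $\hat u_i$. Step 3 uses arithmetic modulo $2^\beta$, where $\beta=\lceil\log_2(2p^2+1)\rceil$.
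> 3. **Add.** Agent 1 sets $\Sigma=0$ and $\rho_i=1$ for $i\in S$. While $\rho\ne0$, run the following block.
>    - In the first half, flood $\rho$. Each $i\in S$ that has $\rho$ at the end of this half creates the packet $(e_i,\rho_i\hat u_i)$. Its header $e_i$ is a unit vector of length $p$.
>    - In each iteration of the second half, every agent sends the sum of a uniformly random subset of its stored packets. It stores a received packet if the header is linearly independent, modulo 2, of its stored headers.
>    - Agent 1 forms one more random subset sum $(c,v)$. It sets $\Sigma\leftarrow\Sigma+v$ and $\rho_i\leftarrow(1-c_i)\rho_i$ for all $i\in S$.
> 4. **Decode.** Agent 1 lifts the entries of $\Sigma$ to $[-p^2,p^2]$ and recombines the digits.

Leading zero digits are not transmitted. If all input entries have magnitude at most $Z$, each coordinate of a packet takes $O(\log(2+p+Z))$ bits. Thus a packet consists of $d+p$ integers of ordinary length.

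**Lemma 2.** Collect terminates almost surely and returns the exact sum. Its duration is at most $n+CH(\log(2p)+G)$, where $C$ is universal, $G\ge0$, and $\Pr(G>s)\le e^{-s}$ conditionally on everything before the call.

**Nested snap-shots.** Collecting from all agents at every step would lose a factor $\log m$, even with unlimited messages. For example, on a fixed star with one uniformly random spoke active per iteration, $H=\Theta(m)$, but hearing from everyone takes $\Theta(m\log m)$ iterations.

We therefore use snap-shots at several levels. Level $j$ is refreshed about once in $2^j$ steps and samples $b\,256^j$ agents. Its extra communication cost is only $O(Hj)$, and $\sum_jj2^{-j}$ is finite.

Trees of gradient differences were used in private optimization by Asi et al. (2021). Restarts for stochastic acceleration follow Ghadimi and Lan (2013). Charging gradient differences to Bregman terms follows Allen-Zhu (2018) and Li and Lin (2024).

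> **Algorithm 2: MS_DSGT.** Set $\eta=\frac1{2L}$, $N=\lceil6\sqrt\kappa\rceil$, $n=\lceil H\rceil$ and $K=\lceil\log_2(2\Delta/\varepsilon)\rceil$.
>
> For each epoch $k=1,\dots,K$, agent 1 sets
> $$\varepsilon_k=2^{-k}\Delta,\qquad V=\frac{L\varepsilon_k}{4N},\qquad b=256+\Big\lceil\frac{12\bar\sigma^2}{nV}\Big\rceil,\qquad b_j=256^jb,$$
> $$J=\min\{j\ge0:b_j\ge m\},\qquad n'=1+\Big\lfloor\frac{2\cdot256^J\bar\sigma^2}{mV}\Big\rfloor,\qquad\gamma=\frac1m\sqrt{\frac Vd},$$
> and $x_0=z_0=q_{k-1}$. For $t=0,\dots,N-1$:
>
> 1. Set $y_t=\frac t{t+2}x_t+\frac2{t+2}z_t$. Let $j=j(t)$ be the largest $j\le J$ such that $2^j$ divides $t$. In particular, $j(0)=J$.
> 2. If $j=J$, set $s_t=\sum_{i=1}^m[g_i(y_t)/m]_\gamma$, where $g_i$ averages $n'$ fresh stochastic gradients.
> 3. If $j<J$, draw $b_j$ agents independently from $\pi$. Let $M_i$ count the draws of agent $i$, and set
> $$s_t=s_{t-2^j}+\sum_{i:M_i>0}\Big[\frac{M_i}{b_jm\pi_i}\big(g_i(y_t)-g_i(y_{t-2^j})\big)\Big]_\gamma .$$
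> Here each evaluation of $g_i$ averages $n$ fresh stochastic gradients.
> 4. Set $x_{t+1}=y_t-\eta s_t$ and $z_{t+1}=z_t-\frac{\eta(t+1)}2s_t$.
>
> End the epoch with $q_k=x_N$. After epoch $K$, deliver $q_K$ to all agents by step 1 of Collect.

The operation $[\cdot]_\gamma$ rounds each coordinate, independently and without bias, to an adjacent multiple of $\gamma$. Each sum is computed by one call of Collect, applied to the summands divided by $\gamma$. A request contains at most two points and $O(m)$ further numbers. Since Collect is exact, the network affects only the running time and not the iterates.

### 3.2 Convergence Analysis

Fix an epoch and condition on its starting point. Define the new error made at step $t$ by
$$\zeta_t=\begin{cases}s_t-\nabla f(y_t),&j(t)=J,\\[2pt] s_t-s_{t-2^j}-\nabla f(y_t)+\nabla f(y_{t-2^j}),&j(t)=j<J.\end{cases}$$
Let $\mathbb E_t$ denote expectation given everything before step $t$.

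**Lemma 3.** We have $\mathbb E_t\zeta_t=0$. With $j=j(t)$,
$$\mathbb E_t\|\zeta_t\|^2\le\frac V{256^j}+\frac1{b_j}\|\nabla F(y_t)-\nabla F(y_{t-2^j})\|_\pi^2,$$
where the second term is omitted if $j=J$.

The error $\zeta_t$ stays in the tracking variable for $2^{j(t)}$ steps, so $s_t$ is not conditionally unbiased. The next lemma shows that the price of this is polynomial in the lifetime of the error. Put
$$a_t=\frac{\eta(t+1)}2,\qquad A_t=\frac{\eta t(t+1)}4,\qquad\omega_t=\eta A_{t+1},$$
$$I_r=\{t:\ r\le t<\min(r+2^{j(r)},N)\},\qquad\bar\omega_r=\max_{t\in I_r}\omega_t,$$
$$\Psi_t=A_{t+1}D(x_{t+1},y_{t+1})+\frac{\omega_t}8\|s_t\|^2.$$

**Lemma 4.** It holds that
$$A_N\mathbb E[f(x_N)-f^*]+\sum_{t=0}^{N-2}\mathbb E\Psi_t\le\frac12\|x_0-x^*\|^2+4\sum_{r=0}^{N-1}16^{j(r)}\bar\omega_r\,\mathbb E\|\zeta_r\|^2.$$

The terms $\Psi_t$ absorb the gradient differences in Lemma 3. This gives a contraction over each epoch.

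**Lemma 5.** For every $k$, $\ \mathbb E[f(q_k)-f^*]\le\frac14\mathbb E[f(q_{k-1})-f^*]+\frac12\varepsilon_k$.

**Theorem 1.** Let Assumptions 1–3 hold, let $0<\varepsilon\le\Delta/2$, and put $R=\bar\sigma^2/(\mu\varepsilon H\sqrt\kappa)$. There is a deterministic
$$T=O\Big(\frac{\bar\sigma^2}{m\mu\varepsilon}+H(\sqrt\kappa+\log m)\log\frac\Delta\varepsilon+H\sqrt\kappa\log^2\big(1+\min\{m,R\}\big)\Big)\tag{4}$$
with the following property. Stop Algorithm 2 after $T$ iterations. Let agent $i$ output $\hat x^{(i)}=q_K$ if it has received this point, and $\hat x^{(i)}=q_0$ otherwise. Then $\mathbb E f(\hat x^{(i)})-f^*\le\varepsilon$ for every $i$.

*Proof.* First let the algorithm run to completion. Lemma 5 and induction give $\mathbb Ef(q_k)-f^*\le\varepsilon_k$. Also $\varepsilon/4<\varepsilon_K\le\varepsilon/2$.

We add up the bounds of Lemma 2 over epoch $k$, leaving aside the variables $G$. Step $0$ involves $m$ agents, and step $t\ge1$ involves at most $b_{j(t)}$ agents. Moreover,
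$$\sum_{t=1}^{N-1}j(t)\le\sum_{j\ge1}N2^{-j}=N.$$
Each agent uses at most $2n$ or $n'$ samples in a step. If $J=0$, then $n'\le1+2\bar\sigma^2/(mV)$. If $J\ge1$, then $256^J<256m/b$, and so $n'\le1+43n$. The epoch therefore costs
$$O\Big(H\log m+NH\log b+\frac{N\bar\sigma^2}{mV}\Big).$$
The last term is $O(\bar\sigma^2/(m\mu\varepsilon_k))$, which sums over $k$ to $O(\bar\sigma^2/(m\mu\varepsilon))$.

In epoch $k$ we have $b=O(1+R2^{k-K})$. Hence the sum of $\log b$ over all epochs is $O(K+\log^2(1+R))$. If $R>m$, we use
$$\log^2(1+R)\le2\log^2(1+m)+\frac{2R}m,\qquad H\sqrt\kappa\,\frac Rm=\frac{\bar\sigma^2}{m\mu\varepsilon}.$$
The final delivery costs $O(H\log m)$. The total so far is of the order (4).

There are $M=KN+1$ variables $G$, and each satisfies $\mathbb Ee^{G/2}\le2$ given the past. By Markov's inequality, their sum exceeds $2M\log2+2\log(2\Delta/\varepsilon)$ with probability at most $\varepsilon/(2\Delta)$. This threshold times $CH$ is again of the order (4).

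We can thus choose $T$ as in (4) so that the run is unfinished with probability at most $\varepsilon/(2\Delta)$. The expected error of each agent is then at most $\varepsilon_K+\Delta\cdot\varepsilon/(2\Delta)\le\varepsilon$. ∎

**Corollary 1.** Suppose in addition that $\kappa\ge\log^2m$.

- If $\bar\sigma=0$ or $\log(\Delta/\varepsilon)\ge\log^2m$, then
$$T=O\Big(\frac{\bar\sigma^2}{m\mu\varepsilon}+H\sqrt\kappa\log\frac\Delta\varepsilon\Big).\tag{5}$$
- For every $\varepsilon\le\Delta/2$,
$$T=O\Big(\frac{\bar\sigma^2}{m\mu\varepsilon}+\frac{\sqrt L\,\bar\sigma}{\mu\sqrt{\theta\varepsilon}}+\frac\kappa\theta\log\frac\Delta\varepsilon\Big).\tag{6}$$
On a static network, $\theta$ can be replaced by $\sqrt\theta$ in (6).

*Proof.* The first claim is immediate from (4). For the second, Lemma 1 gives $H\sqrt\kappa=O(\kappa/\theta)$. On a static network, the diameter bound gives $H\sqrt\kappa=O(\kappa/\sqrt\theta)$. Since $\log^2(1+R)=O(\sqrt R)$, the last term of (4) is $O\big(\bar\sigma\sqrt{H\sqrt\kappa/(\mu\varepsilon)}\big)$. Substituting proves (6). ∎

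**Remark 1.** The weakened form (6) already improves the noise terms in both theorems of Ye and Chang. The following examples show the gain from (5) over later work.

- Let each graph be a star with a uniformly random center. Any weights satisfy $\operatorname{tr}(I-W_t)\le2$, so $\theta\le2/(m-1)$. Every center hears the source, and the first repeated center informs everyone. Thus $H=O(\sqrt m)$, and the factor $m\sqrt\kappa$ improves to $\sqrt{m\kappa}$.
- Activate one edge of a path per iteration: the middle edge with probability $m^{-2}$, and otherwise a uniformly random other edge. Then $\theta=O(m^{-3})$ and $R_{\max}=m^2$, so $\sqrt{R_{\max}/\theta}=\Omega(m^{5/2})$. In contrast, $H$ is the sum of the inverse edge probabilities, which is $O(m^2)$.

On expanders with uniformly conditioned local functions, existing gossip bounds can be smaller than (4) by logarithmic factors in $m$.

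## 4 Lower Bounds for Random Networks

Let $q_0=0$. We adapt the notion of a *zero-respecting* algorithm from Carmon et al. (2020). An agent may query or output a point with nonzero coordinate $r$ only if some agent has obtained a gradient with nonzero coordinate $r$, and a temporal path has since led from that agent to it. Randomization, memory and message length are unrestricted. The class contains `DSGT`, both methods of Ye and Chang, and Algorithm 2.

### 4.1 A Matching Bound on Every Network

For disjoint sets of agents, put $H(S,S')=\mathbb E\min_{i\in S,j\in S'}\tau(i,j)$. We split the quadratic of Nesterov (2004) between the two sets, as in Arjevani and Shamir (2015) and Scaman et al. (2017). A renewal argument handles the random travel times.

**Lemma 6.** Let Assumption 3 hold, let $\kappa\ge4$, and let $S,S'$ be disjoint sets of the same size $p$. For each $T$ there is a noiseless problem satisfying Assumption 2, with $f(0)-f^*=\Delta$, on which the output $\hat x$ of any agent in a zero-respecting algorithm after $T$ iterations obeys
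$$\mathbb Ef(\hat x)-f^*\ge\frac\Delta{7\kappa}\exp\Big(-\frac{8T}{H(S,S')\sqrt\kappa}\Big).$$
In this problem each $f_i$ is $\mu$-strongly convex and $\frac{mL}{2p}$-smooth.

**Theorem 2.** Fix any network satisfying Assumption 3. Let $\kappa\ge4$ and $\varepsilon\le\Delta/(7\kappa)^2$. Suppose a zero-respecting algorithm has expected error at most $\varepsilon$ after $T$ iterations on all problems, in all dimensions, that satisfy Assumptions 1–2 and $f(0)-f^*\le\Delta$. Then
$$T\ge\max\Big\{\frac{\bar\sigma^2}{64m\mu\varepsilon},\ \frac{H\sqrt\kappa}{16}\log\frac\Delta\varepsilon\Big\}.$$

*Proof.* Apply Lemma 6 to a pair of agents attaining $H$. Since $7\kappa\le\sqrt{\Delta/\varepsilon}$, this gives the second bound.

For the first, assume $\bar\sigma>0$. Take $d=1$ and $f_i(x)=\frac\mu2(x-a)^2$ with $a=\pm4\sqrt{\varepsilon/\mu}$, and add Gaussian gradient noise of variance $\bar\sigma^2$. The initial error is $8\varepsilon\le\Delta$.

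The Kullback–Leibler divergence between the two laws of all observations is at most $32mT\mu\varepsilon/\bar\sigma^2$. If this is at most $1/2$, Pinsker's inequality shows that $\Pr(a\hat x\le0)\ge1/4$ for one of the two signs. The expected error is then at least $2\varepsilon$, a contradiction. ∎

**Remark 2.** For $\kappa\ge\max\{4,\log^2m\}$ and all sufficiently small $\varepsilon$, the bound (5) is therefore optimal on each network, up to a universal constant. In this regime, longer messages do not help.

### 4.2 Networks with a Spectral Gap in Every Iteration

Assumption 3 allows a network that is silent most of the time. One might hope that the factor $1/\sqrt\theta$ returns once every sampled graph is well connected, as it does for the random star. The next lemma rules this out. Its proof adds random shortcuts to a hierarchical diamond lattice (Berker and Ostlund, 1979).

**Lemma 7.** There are arbitrarily small $\theta$ and networks satisfying Assumption 3 such that:

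- every realization satisfies $\|W_t-\mathbf 1\mathbf 1^\top/m\|_2\le1-\theta$;
- two disjoint sets $S,S'$, of equal size at least $m/3$, satisfy $H(S,S')=\Omega\big(1/(\theta\log^2(1/\theta))\big)$.

**Theorem 3.** Let $\kappa\ge6$ and $\varepsilon\le\Delta/(7\kappa)^2$. On the networks of Lemma 7, zero-respecting algorithms need
$$\Omega\Big(\frac{\sqrt\kappa}{\theta\log^2(1/\theta)}\log\frac\Delta\varepsilon\Big)$$
iterations in the worst case. This holds even if gradients are exact and every $f_i$ is $L$-smooth and $\mu$-strongly convex.

*Proof.* Apply Lemma 6 to $S,S'$ with $2L/3$ in place of $L$. Since $p\ge m/3$, every local function is $L$-smooth. Conclude as in Theorem 2. ∎

## 5 Conclusion

On an i.i.d. random network, the complexity of ill-conditioned, high-accuracy decentralized optimization is determined by the pairwise travel time $H$. Exact summation modulo a power of two, combined with nested snap-shots, attains this complexity without knowledge of future links. We do not know whether the logarithmic terms in $m$ in (4) are needed, or whether messages of $O(d)$ numbers suffice when $d\ll m$.

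## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- A. N. Berker and S. Ostlund. Renormalisation-group calculations of finite systems. *J. Phys. C*, 1979.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- F. Chung, V. Faber and T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.*, 1994.
- S. Deb, M. Médard and C. Choute. Algebraic gossip. *IEEE Trans. Inf. Theory*, 2006.
- D. Dvinskikh et al. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.
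- M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644, 2021.
- S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization II. *SIAM J. Optim.*, 2013.
- B. Haeupler. Analyzing network coding gossip made easy. *STOC*, 2011.
- A. Koloskova, T. Lin and S. Stich. An improved analysis of gradient tracking for decentralized machine learning. *NeurIPS*, 2021.
- D. Kovalev, E. Gasanov, A. Gasnikov and P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. *NeurIPS*, 2021.
- H. Li and Z. Lin. Accelerated gradient tracking over time-varying graphs for decentralized optimization. *JMLR*, 2024.
- D. Mosk-Aoyama and D. Shah. Fast distributed algorithms for computing separable functions. *IEEE Trans. Inf. Theory*, 2008.
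- A. Nabli and E. Oyallon. DADAO: Decoupled accelerated decentralized asynchronous optimization. *ICML*, 2023.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- S. Pu and A. Nedić. Distributed stochastic gradient tracking methods. *Math. Program.*, 2021.
- A. Rogozin et al. An accelerated method for decentralized distributed stochastic optimization over time-varying graphs. arXiv:2103.15598, 2021.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- Z. Song, L. Shi, S. Pu and M. Yan. Optimal gradient tracking for decentralized optimization. arXiv:2110.05282, 2021.
- M. Sun and K. Yuan. Accelerated decentralized stochastic gradient descent for strongly convex optimization. arXiv:2606.07496, 2026.
- H. Ye and X. Chang. Snap-shot decentralized stochastic gradient tracking methods. arXiv preprint, 2022.

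# Appendix

## A Useful Lemmas

**Lemma 8.** Under Assumption 2, $\|\nabla F(x)-\nabla F(y)\|_\pi^2\le4L\,D(x,y)$.

*Proof.* A convex $L_i$-smooth function satisfies
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L_i\big(f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\big)$$
(Nesterov, 2004, Theorem 2.1.5). Divide by $m^2\pi_i$, use $2L_i/(m^2\pi_i)\le4L/m$, and sum over $i$. ∎

**Proof of Lemma 1.** Distinct agents have $\tau(i,j)\ge1$, so $H\ge1$. If $\tau(i,j)>t$, then coordinate $j$ of $W_t\cdots W_1e_i$ is zero. This vector is then at distance at least $1/m$ from $\mathbf 1/m$. Assumption 3 and Markov's inequality give $\Pr(\tau(i,j)>t)\le m^2e^{-2\theta t}$. Hence
$$\mathbb E\tau(i,j)\le1+\int_0^\infty\min\{1,m^2e^{-2\theta t}\}\,dt=1+\frac{\log m+1/2}\theta.\qquad∎$$

## B Proofs for Section 3

### B.1 Proof of Lemma 2

*Correctness.* Within a block, every packet has the form $(c,\sum_ic_i\rho_i\hat u_i)$. The update therefore preserves the identity
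$$\Sigma+\sum_i\rho_i\hat u_i\equiv\sum_i\hat u_i\pmod{2^\beta}.$$
When $\rho=0$, agent 1 knows each digit sum modulo $2^\beta$. These sums lie in $[-p^2,p^2]$ and $2^\beta>2p^2$, so decoding is exact.

*Request blocks.* By Markov's inequality, a flood reaches a given agent within $h$ iterations with probability at least $3/4$. A given acknowledgment thus arrives in each block with probability at least $9/16$. More than $\ell$ request blocks are needed with probability at most $p(7/16)^\ell\le pe^{-\ell/16}$.

*Spread of one header entry.* Fix $i\in S$ and an adding block in which agent $i$ creates its packet. Call an agent *odd* if it stores a packet whose $i$-th header entry is odd. Receiving such a packet makes an agent odd. Indeed, if the packet is discarded, its header is a sum of stored headers modulo 2, so the agent was odd already.

The $i$-th header entry sent by an odd agent is odd with probability $1/2$. Given the past, these events are independent across agents. The odd agents thus evolve as a flood from $i$ in which each agent is silenced, in each iteration, by an independent fair coin.

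Consider the event that this flood reaches agent 1 within $h$ iterations. Fix all graphs, and all coins outside one iteration $t$. A temporal path uses at most one transmission in iteration $t$. So the event is certain, or impossible, or equivalent to some agent in a fixed nonempty set being unsilenced in iteration $t$. In the last case its probability is at least $1/2$.

It follows that replacing the coins of iteration $t$ by one common fair coin cannot increase the probability of the event. Make this replacement in every iteration in turn. With common coins, the unsilenced iterations carry i.i.d. graphs and occur on average every two iterations. The travel time then has mean $2\mathbb E\tau(i,1)\le2H$. By Markov's inequality, agent 1 becomes odd within $h$ iterations with probability at least $1/2$.

*Termination.* In each adding block, conditionally on the past, $c_i$ is therefore odd with probability at least $\frac34\cdot\frac12\cdot\frac12=\frac3{16}$. Each such success multiplies $\rho_i$ by an even number, so $\rho_i=0$ after $\beta$ successes.

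Let $X$ count the successes in $\ell$ blocks, continuing the blocks after termination for this purpose. Then
$$\Pr(X<\beta)\le2^\beta\,\mathbb E2^{-X}\le2^\beta(1-3/32)^\ell\le2^\beta e^{-\ell/16}.$$
By a union bound, the request and adding blocks together number more than $2\ell$ with probability at most $p2^{\beta+1}e^{-\ell/16}$. Finally, $\beta=O(\log2p)$, a block lasts $2h\le10H$ iterations, and the wait lasts at most $n+2h$ iterations. This proves the duration bound. ∎

### B.2 Proof of Lemma 3

The choice of agents, the gradient noise and the rounding are each unbiased given the preceding ones. Hence $\mathbb E_t\zeta_t=0$, and the three variances add.

Since $b\ge256$, the definition of $J$ gives $256^J\le m$. Rounding thus contributes at most
$$\frac{md\gamma^2}4=\frac V{4m}\le\frac V{4\cdot256^j}.$$
If $j=J$, the only other contribution is at most $\bar\sigma^2/(mn')\le V/(2\cdot256^J)$.

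Now let $j<J$ and put $\delta_i=\nabla f_i(y_t)-\nabla f_i(y_{t-2^j})$. With exact gradients, the unrounded sum is an average of $b_j$ independent copies of $\delta_i/(m\pi_i)$ with $i\sim\pi$. Its variance is at most $\|\delta\|_\pi^2/b_j$.

For the gradient noise, use $\mathbb EM_i^2\le b_j\pi_i+b_j^2\pi_i^2$ and $\pi_i\ge1/(2m)$. The noise at the two query points contributes at most
$$\frac1{m^2}\Big(\frac{2m}{b_j}+1\Big)\frac{2m\bar\sigma^2}n\le\frac{6\bar\sigma^2}{nb_j}\le\frac V{2\cdot256^j}.$$
The first inequality uses $b_j<m$, and the second uses the definition of $b$. ∎

### B.3 Proof of Lemma 4

All iterates have finite second moments, by Lemma 3, smoothness and induction. The parameters satisfy $A_{t+1}=A_t+a_t$, $a_t^2\le\omega_t$, and $A_{t+1}y_t=A_tx_t+a_tz_t$. Convexity gives
$$A_{t+1}f(y_t)\le A_t\big(f(x_t)-D(x_t,y_t)\big)+a_tf^*+a_t\langle\nabla f(y_t),z_t-x^*\rangle.$$
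Put $v_t=s_t-\nabla f(y_t)$. Smoothness and $L\eta=1/2$ give
$$f(x_{t+1})\le f(y_t)-\tfrac34\eta\|s_t\|^2+\eta\langle v_t,s_t\rangle.$$
Let $P_t=A_t(f(x_t)-f^*)+\frac12\|z_t-x^*\|^2$. Expanding $\|z_{t+1}-x^*\|^2$ and using both inequalities yields
$$P_{t+1}-P_t\le-A_tD(x_t,y_t)-\frac{\omega_t}4\|s_t\|^2+\big\langle v_t,\ \omega_ts_t-a_t(z_t-x^*)\big\rangle.\tag{7}$$

If $j(t)=J$, then $v_t=\zeta_t$. Otherwise $v_t=v_{t-2^{j(t)}}+\zeta_t$. This recursion visits the distinct numbers among $2^j\lfloor t/2^j\rfloor$, $0\le j\le J$. These are exactly the indices $r$ with $t\in I_r$, so
$$v_t=\sum_{r:\,t\in I_r}\zeta_r.$$

For $t\in I_r$ we have $z_t=z_r-\sum_{u=r}^{t-1}a_us_u$. Also $\mathbb E\langle\zeta_r,z_r-x^*\rangle=0$, because $z_r$ is determined before step $r$. The expected sum over $t$ of the inner products in (7) therefore equals
$$\sum_r\sum_{u\in I_r}c_{r,u}\,\mathbb E\langle\zeta_r,s_u\rangle,\qquad c_{r,u}=\omega_u+a_u\sum_{t\in I_r,\ t>u}a_t.\tag{8}$$

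Write $j=j(r)$. Since $a_t\le\sqrt{\omega_t}$ and $|I_r|\le2^j$, we have $0\le c_{r,u}\le2^j\sqrt{\omega_u\bar\omega_r}$. Young's inequality gives
$$c_{r,u}\langle\zeta_r,s_u\rangle\le2^{-j-4}\omega_u\|s_u\|^2+4\cdot8^j\,\bar\omega_r\|\zeta_r\|^2.$$
The sets $I_r$ of a given level are disjoint, and $\sum_{j\ge0}2^{-j-4}=1/8$. Hence (8) is at most
$$\frac18\sum_u\omega_u\mathbb E\|s_u\|^2+4\sum_r16^{j(r)}\bar\omega_r\mathbb E\|\zeta_r\|^2.$$
Summing (7) over $t$, taking expectations, and using $A_0=0$ proves the lemma. ∎

### B.4 Proof of Lemma 5

Let $u\le N-2$. Compare both gradients below with $\nabla F(x_{u+1})$. By Lemma 8 and $D(x_{u+1},y_u)\le L\eta^2\|s_u\|^2/2$,
$$\|\nabla F(y_{u+1})-\nabla F(y_u)\|_\pi^2\le8L\big(D(x_{u+1},y_{u+1})+D(x_{u+1},y_u)\big)\le\frac4\eta D(x_{u+1},y_{u+1})+\|s_u\|^2\le\frac{8\Psi_u}{\omega_u}.$$

Let $j=j(r)<J$ and $r-2^j\le u<r$. Every $t\in I_r$ satisfies $t\le u+2^{j+1}-1$. Since $\omega_t$ is proportional to $(t+1)(t+2)$, this gives $\bar\omega_r\le4^{j+1}\omega_u$. Telescoping, the Cauchy–Schwarz inequality and $b_j\ge2^{8j+8}$ now give
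$$\frac{4\cdot16^j\bar\omega_r}{b_j}\|\nabla F(y_r)-\nabla F(y_{r-2^j})\|_\pi^2\le\frac{2^{7j+7}}{b_j}\sum_{u=r-2^j}^{r-1}\Psi_u\le2^{-j-1}\sum_{u=r-2^j}^{r-1}\Psi_u.$$
The summation ranges of a given level are disjoint. Summed over $r$, the right side is thus at most $\sum_{u=0}^{N-2}\Psi_u$.

Insert Lemma 3 into Lemma 4 and cancel this sum. Since $\bar\omega_r\le\eta A_N$, we obtain
$$A_N\mathbb E[f(x_N)-f^*]\le\tfrac12\|x_0-x^*\|^2+4\eta A_NNV.$$
Finally, $\frac12\|x_0-x^*\|^2\le(f(x_0)-f^*)/\mu$, $A_N\ge N^2/(8L)\ge4/\mu$, and $4\eta NV=\varepsilon_k/2$. Divide by $A_N$ and average over $x_0=q_{k-1}$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 6

*The functions.* In this proof, subscripts of $x$ denote coordinates. Let $d=T+2$ and $\lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. For $a>0$ define
$$\varphi_0=(a-x_1)^2,\qquad\varphi_r=(x_r-x_{r+1})^2\quad(1\le r<d),\qquad\varphi_d=(1-\lambda)x_d^2.$$
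Every agent has the term $\frac\mu2\|x\|^2$. Agents in $S$ also have $\frac{m(L-\mu)}{8p}\sum_{r\text{ even}}\varphi_r$, and agents in $S'$ have the corresponding sum over odd $r$.

Terms of equal parity involve disjoint coordinates. We may therefore take $L_i=\mu+\frac{m(L-\mu)}{2p}\le\frac{mL}{2p}$ on $S\cup S'$ and $L_i=\mu$ elsewhere. These constants average to $L$.

We have $f=\frac\mu2\|x\|^2+\frac{L-\mu}8\sum_r\varphi_r$. Since $(1-\lambda)^2/\lambda=4/(\kappa-1)$, the gradient vanishes at $x^*_r=a\lambda^r$. Also
$$f(0)-f^*=-\tfrac12\langle\nabla f(0),x^*\rangle=\frac{(L-\mu)a^2\lambda}8.$$
Choose $a$ so that this equals $\Delta$.

*Progress.* Put $t_0=0$. After iteration $t_{r-1}$, start a flood from $S$ if $r$ is odd and from $S'$ if $r$ is even. Let $t_r$ be the iteration in which it reaches the other set.

We claim that no gradient computed up to iteration $t_r$ has a nonzero coordinate beyond $r$. This is trivial for $r=0$. For $r\ge1$, the first such gradient must be computed by an owner of $\varphi_r$, at a point with $x_r\ne0$. Tracing coordinate $r$ back gives a temporal path from an owner of $\varphi_{r-1}$. By induction, this path starts after iteration $t_{r-1}$, so it arrives no earlier than the end of iteration $t_r$. This proves the claim.

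With $\nu=\max\{r:t_r\le T\}\le T$, the output therefore satisfies $\hat x_{\nu+2}=0$.

*Renewal.* Reversing the order of finitely many graphs preserves their law, and links are symmetric. The travel times in the two directions thus have the same law. The increments $t_r-t_{r-1}$ are i.i.d. with mean $H'=H(S,S')$.

The flood in progress at time $T$ finishes no later than a fresh flood from its source set, so $\mathbb Et_{\nu+1}\le T+H'$. Wald's identity gives $\mathbb Et_{\nu+1}=H'(\mathbb E\nu+1)$. Hence $\mathbb E\nu\le T/H'$. By strong convexity and Jensen's inequality,
$$\mathbb Ef(\hat x)-f^*\ge\frac\mu2a^2\,\mathbb E\lambda^{2\nu+4}\ge\frac{4\Delta}\kappa\lambda^{3+2T/H'}.$$
For $\kappa\ge4$ we have $\lambda\ge1/3$ and $\log(1/\lambda)\le4/\sqrt\kappa$, which completes the proof. ∎

### C.2 Proof of Lemma 7

*Construction.* Fix an integer $a\ge4$ and put
$$\ell=2^{a+1},\qquad k^*=\lfloor2^a/a\rfloor,\qquad D_k=(\ell/2)^k,\qquad D_*=D_{k^*}.$$
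Then $2^{\ell/4}\le D_*\le2^{\ell/2}$. Let $c_0=c_1=1$. For $k\ge1$, let $B_k=32D_{k-1}$ and $c_{k+1}=2\ell B_kc_k$.

We define random graphs with two terminals, vertex masses and edge weights.

- $\mathcal G_0$ is a permanent edge of weight $1$.
- $\mathcal G_k$ joins its terminals by $B_k$ parallel branches. Each branch consists of $\ell$ copies of $\mathcal G_{k-1}$ in series, and its $\ell-1$ junctions have mass $c_k$.
- In each iteration, every copy of $\mathcal G_k$ with $k\ge1$ independently selects one of its branches uniformly at random. Each of the $\ell$ copies in that branch receives a *shortcut* of weight $c_k$ between its terminals, for that iteration only.

We use $\mathcal G_{k^*}$ and give each of its two terminals mass $c_{k^*+1}$.

In $\mathcal G_k$, both the total interior mass and the weighted degree of a terminal are at most $c_{k+1}$. This holds for $k=0$. Inductively, a branch has mass at most $2\ell c_k$, and a terminal has degree at most $(B_k+1)c_k$.

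It follows that every vertex has weighted degree at most four times its mass. Each terminal of $\mathcal G_{k^*}$ carries at least a third of the total mass.

*Travel is slow.* We show by induction that $\mathcal G_k$ is crossed in fewer than $D_k$ iterations with probability at most $1/32$. This is clear for $k=0$.

A fastest temporal path can wait instead of revisiting a vertex. We may thus assume that it uses one branch and crosses the copies of $\mathcal G_{k-1}$ in order. The earliest arrival through a fixed branch is a sum of $\ell$ successive crossing times, which are i.i.d. Allowing for the shortcut, each is smaller than $D_{k-1}$ with probability at most
$$\frac1{32}+\frac{D_{k-1}}{B_k}=\frac1{16}.$$
A total below $D_k$ requires at least $\ell/2$ such fast crossings. This has probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. A union bound over the branches gives $B_k2^{-\ell}\le32\cdot2^{-\ell/2}\le1/32$, since $\ell\ge32$.

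*Every realization is well connected.* Fix a realization, with masses $c(v)$ and weights $w(u,v)$. For a function $\psi$ on $\mathcal G_k$, define the energy
$$\mathcal E=\sum_{\{u,v\}}w(u,v)(\psi_u-\psi_v)^2.$$
Let $s,t$ be the terminals. The selected branch, or the single edge if $k=0$, gives
$$(\psi_s-\psi_t)^2\le\ell\,\mathcal E/c_k.\tag{9}$$
Let $Q_k$ be the least constant such that
$$\sum_{v\text{ interior}}c(v)(\psi_v-\psi_s)^2\le Q_k\,\mathcal E$$
for all realizations and all $\psi$. Then $Q_0=0$.

Let $u$ be a junction in a branch with energy $\mathcal E_b$. Applying (9) to the copies in that branch gives $(\psi_u-\psi_s)^2\le\ell^2\mathcal E_b/c_{k-1}$. For a vertex $v$ inside a copy whose terminal on the side of $s$ is $u$, use
$$(\psi_v-\psi_s)^2\le2(\psi_v-\psi_u)^2+2(\psi_u-\psi_s)^2.$$
Sum over all interior vertices. Since a branch has mass at most $2\ell c_k$ and $c_k/c_{k-1}\le256D_k/\ell$,
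$$Q_k\le2Q_{k-1}+4\ell^3c_k/c_{k-1}\le2Q_{k-1}+2^{10}\ell^2D_k.$$
As $D_{k-1}\le D_k/4$, induction gives $Q_k\le2^{11}\ell^2D_k$. In $\mathcal G_{k^*}$, the terminal $t$ contributes at most $128\ell D_*\mathcal E$ by (9). Hence
$$\sum_vc(v)(\psi_v-\psi_s)^2\le2^{12}\ell^2D_*\,\mathcal E.\tag{10}$$

*The mixing matrices.* Replace each vertex $u$ by a group of $c(u)$ agents. For $i$ in group $u$ and $j$ in group $v$, set
$$W_{ij}=\frac{w(u,v)}{8c(u)c(v)}\quad(u\ne v),\qquad W_{ij}=\frac1{c(u)}\Big(1-\frac{\deg(u)}{8c(u)}\Big)\quad(u=v),$$
where $\deg$ is the weighted degree. This matrix is symmetric and doubly stochastic. It annihilates vectors that have mean zero on every group.

On vectors that are constant on groups, $W$ acts as a reversible chain with holding probability at least $1/2$ and Dirichlet form $\mathcal E/8$. The left side of (10) bounds the mass-weighted squared deviation of $\psi$ from its mean. So all eigenvalues of $W$ on $\mathbf 1^\perp$ lie in $[0,1-\theta]$, where
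$$\theta=\frac1{2^{15}\ell^2D_*}.$$

Let $S,S'$ be the two terminal groups. Temporal paths of agents project to temporal paths in $\mathcal G_{k^*}$, so $H(S,S')\ge\frac{31}{32}D_*$. Since $\ell\le4\log_2D_*\le4\log_2(1/\theta)$, this is $\Omega\big(1/(\theta\log^2(1/\theta))\big)$. Letting $a\to\infty$ makes $\theta$ arbitrarily small. ∎
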